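\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\calf}{\mathcal{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of the Stochastic Contraction Mapping Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of Almudevar's convergence theorem for nonexpansive and
contractive adapted processes, under its original hypotheses. Each sample path
is compared with an explicit convergent barrier which carries the same noise as
the path. The excess over the barrier satisfies a noiseless inequality
$v_n \leq c_n v_{n-1}$, and all four statements of the theorem follow from it.
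The argument uses no stopping times, excursion estimates or martingale
convergence theorems. It also covers nonuniform contractions.

\section{Introduction}

An integrable real process $\bX = \{X_n : n \geq 0\}$, adapted to a filtration
$\{\calf_n : n \geq 0\}$, can always be written as a linear recursion with
random coefficients,
\begin{equation}
X_n = c_n X_{n-1} + U_n + \eps_n, \quad n \geq 1. \label{eq.rec}
\end{equation}
Here $\eps_n$ is the martingale difference of the Doob decomposition. The
conditional mean $E[X_n \mid \calf_{n-1}]$ is recorded as $c_n X_{n-1}$ when
$X_{n-1} \neq 0$, and as $U_n$ when $X_{n-1} = 0$. The main theorem of
\citet{almudevar2022} describes the limiting behavior of $\bX$ when
$\sum_n \eps_n$ converges. In particular, if $U_n \to 0$, then $\bX$ has a
finite limit when the ratios $c_n$ are nonexpansive, and tends to zero when they
are contractive. A multivariate variant with square summable noise, based on an
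earlier manuscript of Almudevar, was applied to boosting in \citet{zhou2018}.

The only earlier proof of the full theorem known to us is that of
\citet{almudevar2022}, which we cite in its arXiv version of July 2022. There
the path is cut at the successive times at which its sign changes. Each
excursion is bounded by unrolling the recursion, a final infinite excursion is
treated by applying the theorem of \citet{robbins1971} to a stopped process, and
a further argument identifies the limit in the contractive case. As written, the
first two steps involve sums of $|\eps_n|$ and of $\eps_n^+$, which convergence
of $\sum_n \eps_n$ does not control (take $\eps_n = \pm 1/n$ with independent
fair signs).

In this paper the noise is cancelled, so it never has to be estimated. We write
down a convergent supersolution of \eqref{eq.rec} and subtract it from $\bX$.
The positive part of the difference, divided by a convergent product, is
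eventually nonincreasing. This single observation replaces all three steps.

Pathwise arguments have a long history in stochastic approximation. The closest
is Lemma 1 of \citet{derman1959}, used there to prove the theorem of
\citet{dvoretzky1956} and recently extended in \citet{jiang2026}. It shows that
a perturbed recursion with divergent total drift tends to zero, by iterating the
recursion and bounding weighted sums of the perturbations. A linear contractive
case is handled by summation by parts in Lemma 10 of \citet{karandikar2025}. No
weighted sums of the noise appear below, and the nonexpansive and contractive
cases are treated together. The individual devices we use are standard.
Absorbing the tail of a noise series into the iterate is the perturbed state
method \citep{kushner2003}, division by $\prod_i (1+\alpha_i)$ is the
normalization used in \citet{robbins1971}, and comparison with a supersolution
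is classical. Our contribution is the choice of barrier, and the resulting
reduction of the whole theorem to a single one-sided statement.

Section \ref{sec.main} states the theorem and explains the idea. Section
\ref{sec.nonuniform} notes that the nonuniform version follows in the same way.
The proofs are in the appendix, and \ref{app.main} contains the entire proof of
the main theorem.

\section{Main Result}\label{sec.main}

Let $\bX$ be an $L_1$ process on $(\Omega, \calf, P)$ adapted to
$\{\calf_n : n \geq 0\}$. For $n \geq 1$ put
\[
m_n = E[X_n \mid \calf_{n-1}], \qquad
\eps_n = X_n - m_n, \qquad
U_n = m_n I\{X_{n-1} = 0\},
\]
and let $c_n = m_n / X_{n-1}$ if $X_{n-1} \neq 0$, with $c_n = 0$ otherwise.
Then \eqref{eq.rec} holds, and $c_n U_n = 0$. A \emph{crossing} occurs at time
$n$ if $\sgn X_n \neq \sgn X_{n-1}$, where $\sgn$ takes the values $-1, 0, 1$.
Let $N_T \leq \infty$ be the total number of crossings. We write
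$x^+ = \max(x, 0)$. The assumptions are those of \citet{almudevar2022}:
\begin{itemize}[noitemsep]
\item[(A1)] $0 \leq c_n \leq 1 + \alpha_n$ a.e.\ for all $n$, where the
constants $\alpha_n \geq 0$ satisfy $\sum_n \alpha_n < \infty$.
\item[(A2)] $0 \leq c_n \leq k_n$ a.e.\ for all $n$, where the constants
$k_n \in [0,1]$ satisfy $\sum_n (1 - k_n) = \infty$.
\item[(A3)] $U_n \to 0$ a.e.
\item[(A4)] The series $\sum_n \eps_n$ converges a.e.\ to a finite sum (not
necessarily absolutely).
\end{itemize}

\begin{theorem}[\citealp{almudevar2022}, Theorem 2.1]\label{thm.main}
Under (A1) and (A4), each of the following is true a.e.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The sequence $X_n I\{N_T < \infty\}$ has a finite limit.
\item That limit is zero if (A2) also holds.
\item $\limsup_n |X_n| I\{N_T = \infty\} \leq \limsup_n |U_n|$.
\item $X_n I\{N_T = \infty\} \to 0$ if (A3) also holds.
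\end{enumerate}
\end{theorem}

The idea is clearest when $\alpha_n = 0$ and $U_n = 0$. Given $b > 0$, the
barrier $h_n = b - \sum_{i > n} \eps_i$ tends to $b$ and has increments
$\eps_n$. The noise therefore moves the path and the barrier by the same amount,
while the drift pulls the path toward zero. Once the barrier is positive, the
excess $(X_n - h_n)^+$ cannot increase, so it converges. Since $b$ is arbitrary,
$X_n^+$ converges as well.

In general we add a summable drift to the barrier to offset $\alpha_n$, and take
$b$ above $L = \limsup_n |U_n|$. The conclusion is that $(X_n - L)^+$ converges
(Lemma \ref{lem.barrier}). If the path is eventually positive, this sequence is
eventually $X_n$ itself. If not, it vanishes infinitely often, so its limit is
zero.

\section{Nonuniform Contractions}\label{sec.nonuniform}

Motivated by the conditions of \citet{blum1954} for stochastic approximation,
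\citet{almudevar2022} also considers processes which are nonexpansive or
contractive only away from the origin. We keep the labels used there. The
constants $\alpha_n$ may depend on $\delta$, and the constants $k_n$ on
$\delta_1, \delta_2$.
\begin{itemize}[noitemsep]
\item[(D1)] For each $\delta > 0$, (A1) holds with its bounds required only on
$\{|X_{n-1}| > \delta\}$.
\item[(D2)] For all $0 < \delta_1 < \delta_2 < \infty$, (A2) holds with its
bounds required only on $\{\delta_1 < |X_{n-1}| < \delta_2\}$.
\item[(D4)] For each $\delta > 0$ and all $n$, $|m_n| \leq \kappa_\delta$ a.e.\
on $\{0 < |X_{n-1}| \leq \delta\}$, where the constants
$\kappa_\delta \in [0,\infty)$ tend to zero with $\delta$.
\end{itemize}

\begin{theorem}[\citealp{almudevar2022}, Theorem 3.2]\label{thm.nonuniform}
Under (D1), (D4), (A3) and (A4), $X_n$ has a finite limit a.e. The limit is zero
a.e.\ if (D2) also holds.
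\end{theorem}

The original argument transfers each hypothesis to a truncated, time-shifted
process. This can be avoided, because Lemma \ref{lem.barrier} applies equally
well when the conditional mean is split at $|X_{n-1}| = \delta$ instead of at
zero.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Theorem \ref{thm.main}, with a Technical Lemma}\label{app.main}

\begin{lemma}\label{lem.barrier}
Suppose real sequences satisfy, for $n \geq 1$,
\[
x_n = c_n x_{n-1} + u_n + e_n, \qquad
0 \leq c_n \leq 1 + \alpha_n, \qquad
c_n u_n = 0,
\]
where $\alpha_n \geq 0$, the series $\sum_n \alpha_n$ and $\sum_n e_n$ converge,
and $L = \limsup_n |u_n| < \infty$. Then $(x_n - L)^+$ and $(-x_n - L)^+$ have
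finite limits. Both limits are zero if $\sum_n (1 - c_n) = \infty$.
\end{lemma}

\begin{proof}
The hypotheses are unchanged by negating $x_n$, $u_n$ and $e_n$, so it suffices
to consider $(x_n - L)^+$. Fix $b > L$ and set
\[
h_n = b - \sum_{i > n} (e_i + 2b\alpha_i), \qquad v_n = (x_n - h_n)^+.
\]
Since $h_n \to b$, there is an $s$ such that $|u_n| \leq h_{n-1} \leq 2b$ for
all $n > s$. For these $n$, because $c_n = 0$ or $u_n = 0$,
\[
c_n h_{n-1} + u_n + e_n
\;\leq\; (1 + \alpha_n) h_{n-1} + e_n
\;\leq\; h_{n-1} + 2b\alpha_n + e_n
\;=\; h_n.
\]
Subtracting this from the recursion gives
$x_n - h_n \leq c_n (x_{n-1} - h_{n-1})$. As $c_n \geq 0$,
\begin{equation}
v_n \leq c_n v_{n-1}, \quad n > s. \label{eq.key}
\end{equation}
Thus $v_n / \prod_{i \leq n} (1 + \alpha_i)$ is nonnegative and nonincreasing
for $n \geq s$. The product converges, so $v_n$ has a finite limit $v$. If
$\sum_n (1 - c_n) = \infty$ then $v = 0$, by \eqref{eq.key} and the inequality
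$c_n \leq \exp(c_n - 1)$.

Finally, $|(x_n - L)^+ - v_n| \leq |h_n - L| \to b - L$, so the upper and lower
limits of $(x_n - L)^+$ both lie within $b - L$ of $v$. Since $b - L$ is
arbitrarily small, they are finite and equal, and they are zero if
$\sum_n (1 - c_n) = \infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}

\begin{proof}
Fix a sample point outside the null set on which the assumptions in force fail,
and let $L = \limsup_n |U_n|$. If $L < \infty$, Lemma \ref{lem.barrier} applies
to \eqref{eq.rec}.

For Statements (i) and (ii), suppose $N_T < \infty$, so that $\sgn X_n$ is
eventually constant. If $X_n$ is eventually zero there is nothing to prove.
Otherwise $U_n$ is eventually zero, and $L = 0$. By the lemma,
$X_n = X_n^+ - (-X_n)^+$ has a finite limit. Under (A2) we have
$\sum_n (1 - c_n) \geq \sum_n (1 - k_n) = \infty$, and the limit is zero.

For Statement (iii), we may suppose $N_T = \infty$ and $L < \infty$. Then
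$X_n \leq 0$ infinitely often and $X_n \geq 0$ infinitely often. Each of the
convergent sequences $(X_n - L)^+$ and $(-X_n - L)^+$ therefore vanishes
infinitely often, and so tends to zero. Hence $\limsup_n |X_n| \leq L$.
Statement (iv) is the case $L = 0$.
\end{proof}

\section{Proof of Theorem \ref{thm.nonuniform}}

\begin{proof}
Restrict $\delta, \delta_1, \delta_2$ to rational values, and fix a sample point
outside the resulting null set. For $\delta > 0$, apply Lemma \ref{lem.barrier}
with $x_n = X_n$, $e_n = \eps_n$, coefficients
$c_n^\delta = c_n I\{|X_{n-1}| > \delta\}$, and
$u_n = m_n I\{|X_{n-1}| \leq \delta\}$. The coefficients are admissible by (D1),
and $L \leq \kappa_\delta$ by (D4) and (A3). Hence
\[
Y_n^\delta = (X_n - L)^+ - (-X_n - L)^+
\]
converges. Since $|X_n - Y_n^\delta| \leq \kappa_\delta$ for all $n$, and
$\kappa_\delta$ can be made arbitrarily small, $X_n$ has a finite limit $\xi$.

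Suppose (D2) holds and $\xi \neq 0$. Choose $\delta < |\xi| < \delta_2$ with
$\kappa_\delta < |\xi|$. Eventually $\delta < |X_{n-1}| < \delta_2$, so (D2)
gives $\sum_n (1 - c_n^\delta) = \infty$. Then $Y_n^\delta \to 0$, which forces
$|\xi| \leq \kappa_\delta$, a contradiction.
\end{proof}

\end{document}
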